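\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Single-Input Bilinear Controllability to the Steady State of a Reparable System with Finite Repair Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reparable system returns to service after each failure, and its distribution obeys a transport equation coupled to an integro-differential equation. Earlier designs for its exact control prescribe the repair rate separately at every elapsed repair time. We ask whether one scalar input is enough. For a constant failure rate and a maximal repair time $L<\infty$, we add to a fixed repair rate the relative rate at which the availability is falling, and we add nothing when it is rising. We prove that this input never exceeds the failure rate and brings every initial distribution exactly to the steady state of the fixed rate by time $2L$. The feedback law contains no model parameter. When saturated at any level $\eps>0$, it still reaches the steady state exactly. It is then time optimal among all changes of the repair rate of size at most $\eps$, up to a delay independent of $\eps$ and of the initial state. Both results extend, with one common input, to finitely many failure modes with acyclic degradation at constant rates. For one failure mode we also find the minimal time in which nonnegative scalar inputs can steer all initial states.
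\end{abstract}

\section{Introduction}

Machines, power units and network components are usually repaired when they fail. Their performance is measured by the availability, which is the probability of being in working order at a given time. When repair times have a general distribution, the elapsed repair time becomes a state variable, and one is led to transport equations coupled to an integro-differential equation \cite{Chung}. Well-posedness and convergence to the steady state were established in \cite{XYZ,HXYZ,Hu16}. Hu and Khong \cite{HK} designed a linear quadratic regulator that accelerates this convergence.

Adu and Hu \cite{AH1} asked whether the repair rate can bring the system to a prescribed distribution exactly, in finite time. Following \cite{EKKB}, they proposed a feedback that assigns the rate separately at every elapsed repair time. It uses the whole failure density, its derivative, and a gain that tends to infinity at the final time. They extended the design to a system with a degraded state in \cite{AH2}. These are the closest earlier results.

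A repair shop normally has much less freedom. It follows an established procedure, and it can add some general effort, for instance by replacing failed devices with spares at a common rate $u(t)\ge0$. We ask whether this one number can steer the infinite-dimensional state exactly to its target. It can, by the rule
\[
u(t)=\max\Big\{0,\,-\frac{d}{dt}\ln(\text{availability at time }t)\Big\}.
\]
This rule is bounded and time-invariant. With the established repair rate chosen to match the target, it reaches every target considered in \cite{AH1} within twice the maximal repair time.

Scalar inputs of this kind have been studied in neighboring subjects. In the age-structured chemostat, Karafyllis and Krstic \cite{KK} separate the effect of the dilution rate by an exponential factor and obtain a delay equation. We borrow this change of variables. There the input cannot affect the shape of the age profile \cite[Prop.\,1]{SKK}. Here the removed mass returns to the good mode, and this turns the input into a boundary control. In probabilistic terms our input is stochastic resetting, which has been used to speed up relaxation by suppressing slow modes \cite{BGM,BH,SLP}. Our feedback cancels all the decaying modes. Finally, Zhang \cite{Zhang} stabilized a linear periodic transport equation in finite time with a scalar input. That design uses backstepping and imposes no sign constraint or saturation, while ours rests on monotonicity.

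We begin with the two-state model of \cite{AH1},
\begin{align}
\frac{dp_0(t)}{dt}&=-\lambda p_0(t)+\int_0^L\mu(x,t)p_1(x,t)\,dx,\label{sys1}\\
\frac{\partial p_1(x,t)}{\partial t}+\frac{\partial p_1(x,t)}{\partial x}&=-\mu(x,t)p_1(x,t),\label{sys2}
\end{align}
with boundary and initial conditions
\begin{equation}
p_1(0,t)=\lambda p_0(t),\qquad p_0(0)=\varphi_0,\qquad p_1(x,0)=\varphi_1(x).\label{sys3}
\end{equation}
The notation is as follows.
\begin{enumerate}
\item $p_0(t)$ is the availability, that is, the probability of the good mode.
\item $p_1(x,t)$ is the density of the failure mode with respect to the elapsed repair time $x\in(0,L)$, where $L<\infty$.
\item $\lambda>0$ is the failure rate, which is constant, and $\mu(x,t)\ge0$ is the repair rate.
\item The state $P=(p_0,p_1)$ lies in $X=\mathbb R\times L^1(0,L)$, with norm $\|P\|_X=|p_0|+\|p_1\|_{L^1}$. Its mass is $p_0+\int_0^Lp_1\,dx$.
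\item $\PP$ is the set of nonnegative states of mass one, and $X_0$ is the subspace of states of mass zero. The initial state $P_0=(\varphi_0,\varphi_1)$ belongs to $\PP$.
\end{enumerate}
Several failure modes and degraded states are treated in Section \ref{sec:multi}.

\subsection{Well-posedness and Steady States of the Model}

By a solution we mean a pair in which $p_0$ is locally absolutely continuous, $p_0(0)=\varphi_0$, equation \eqref{sys1} holds almost everywhere, and $p_1$ is given along characteristics by
\begin{equation}
p_1(x,t)=
\begin{cases}
\lambda p_0(t-x)\,e^{-\int_0^x\mu(s,t-x+s)\,ds},&x<t,\\
\varphi_1(x-t)\,e^{-\int_{x-t}^x\mu(s,t-x+s)\,ds},&x>t.
\end{cases}\label{char}
\end{equation}
Relations involving inputs or time derivatives are understood almost everywhere.

Fix a repair rate $\mu^*(x)\ge0$ that is locally integrable on $[0,L)$ and satisfies $\int_0^L\mu^*\,dx=\infty$. The survival function and the density of the repair time are
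\[
S(x)=e^{-\int_0^x\mu^*(s)\,ds},\qquad f(x)=-S'(x)=\mu^*(x)S(x),
\]
both extended by zero to $x\ge L$. For $\mu=\mu^*$ the solutions form a positive, mass-preserving $C_0$-semigroup of contractions $T(t)$ on $X$; see \cite{Hu16} and \cite[Sec.\,1.1]{AH1}. Its steady state in $\PP$ is
\begin{equation}
P^*=(p_0^*,p_1^*)=p_0^*\,(1,\lambda S),\qquad \frac1{p_0^*}=1+\lambda\|S\|_{L^1}.\label{ss}
\end{equation}
If $\mu=\mu^*+v\ge0$ with $v(x,t)$ bounded and measurable, then the solution stays in $\PP$ and satisfies the variation of constants formula
\begin{equation}
P(t)=T(t)P_0+\int_0^tT(t-s)\Big(\int_0^L(vp_1)(x,s)\,dx,\ -(vp_1)(\cdot,s)\Big)\,ds.\label{duh}
\end{equation}

\subsection{Problem Statement}

Let the target $P^*\in\PP$ be such that $p_1^*\in W^{1,1}(0,L)$ is nonincreasing, positive on $[0,L)$, and satisfies $p_1^*(0)=\lambda p_0^*$ and $p_1^*(L)=0$. These targets are exactly the states \eqref{ss}, with $\mu^*=-(p_1^*)'/p_1^*$. They include those of \cite{AH1}. We allow only the repair rates
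\begin{equation}
\mu(x,t)=\mu^*(x)+u(t).\label{act}
\end{equation}
An \emph{input} always means a nonnegative, locally integrable function $u$. The problem is to decide whether every $P_0\in\PP$ can be steered exactly to $P^*$ by a bounded input, and how long this takes.

Some waiting is unavoidable. For a new device, $P_0=(1,0)$, formula \eqref{char} gives $p_1(x,t)=0$ for $x>t$, whatever the rate $\mu(x,t)\ge0$. Hence $P^*$ cannot be reached before time $L$. In particular, the arbitrarily short times allowed in \cite{AH1} cannot be attained for all initial states by nonnegative repair rates.

\section{Bilinear Control Design}

Write $a^+=\max\{a,0\}$. Let
\[
R(t)=\int_0^L\mu^*(x)p_1(x,t)\,dx,\qquad \delta(t)=\lambda p_0(t)-R(t).
\]
Thus $\delta$ is the flux of failures minus the flux of regular repairs. Our feedback is
\begin{equation}
u(t)=\delta(t)^+.\label{fb}
\end{equation}
The main result is the following.

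\begin{theorem}\label{main}
For every $P_0\in\PP$, the system \eqref{sys1}--\eqref{sys3} with the rate \eqref{act} and the feedback \eqref{fb} has a unique solution. It stays in $\PP$ and satisfies
\[
P(t)=P^*\qquad\text{for all }t\ge2L.
\]
Moreover, the following statements hold.
\begin{enumerate}
\item[(i)] $0\le u\le\lambda$, $u=0$ on $(2L,\infty)$, and $\int_0^\infty u\,dt\le\ln(1/p_0^*)$.
\item[(ii)] $\|P(t)-P^*\|_X\le4(p_0^*)^{-2}\|P_0-P^*\|_X$ for all $t\ge0$.
\item[(iii)] An input satisfies \eqref{fb} if and only if
\begin{equation}
u=\big(-p_0'/p_0\big)^+\ \text{ where }p_0>0,\qquad u=0\ \text{ where }p_0=0.\label{out}
\end{equation}
\item[(iv)] For an arbitrary input $u$, the corresponding solution satisfies
\[
\|P(t)-P^*\|_X\le(p_0^*)^{-2}\int_{t-2L}^t|u(s)-\delta(s)^+|\,ds,\qquad t\ge2L.
\]
\end{enumerate}
\end{theorem}

The law \eqref{out} involves none of $\lambda$, $\mu^*$, $L$ and $P^*$. It is implicit, because $p_0'$ depends on $u$, and (iii) says that it has exactly one solution. By (iv), an error in applying the feedback leaves no trace $2L$ time units after it ends.

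Next we limit the size of the input. For $\eps>0$ consider
\begin{equation}
u(t)=\min\{\eps,\delta(t)^+\}.\label{sat}
\end{equation}
Put $q=1-e^{-\lambda L}$ and $\kappa=2Le^{\lambda L}$. Let $n$ be the least nonnegative integer with $5\lambda Le^{\lambda L}q^n\le1$. It depends only on $\lambda L$, and $n=0$ when $\lambda L\le1/6$.

\begin{theorem}\label{small}
Let $\eps>0$ and $P_0\in\PP$. Then
\[
\tau_\eps(P_0)=\min\{t\ge0:\|T(t)P_0-P^*\|_X\le\kappa\eps\}
\]
is finite, and the following statements hold.
\begin{enumerate}
\item[(i)] No repair rate $\mu(x,t)\ge0$ with $|\mu-\mu^*|\le\eps$ steers $P_0$ to $P^*$ before time $\tau_\eps(P_0)$.
\item[(ii)] Under \eqref{act} and \eqref{sat}, $P(t)=P^*$ for all $t\ge\tau_\eps(P_0)+(n+3)L$.
\item[(iii)] The decay rate $\omega=-\lim_{t\to\infty}t^{-1}\ln\|T(t)|_{X_0}\|$ lies in $(0,\infty)$, and
\[
\sup_{P_0\in\PP}\tau_\eps(P_0)=\frac{1+o(1)}{\omega}\,\ln\frac1\eps\qquad\text{as }\eps\to0.
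\]
\end{enumerate}
\end{theorem}

The competitors in (i) may depend on $x$, may slow repairs down, and may be tailored to $P_0$. All this freedom saves at most $(n+3)L$ over the scalar feedback.

Our third result concerns inputs of any size. Define
\[
\ell=\inf\{a\ge0:f\in L^\infty(a,\infty)\}\in[0,L].
\]

\begin{theorem}\label{mintime}
The system \eqref{sys1}--\eqref{sys3} has the following properties.
\begin{enumerate}
\item[(i)] For $P_0=(1,0)$, the feedback \eqref{fb} gives $\|P(t)-P^*\|_X=2\int_t^Lp_1^*\,dx$ for $0\le t\le L$. No rate $\mu(x,t)\ge0$ whose solution stays in $\PP$ gives a smaller distance at any of these times.
\item[(ii)] If an input steers some $P_0\in\PP$ to $P^*$ at time $t_f$, then it satisfies \eqref{fb} on $((t_f-L)^+,t_f)$.
\item[(iii)] If $t_f>L+\ell$, then every $P_0\in\PP$ can be steered to $P^*$ at time $t_f$ by an input with a bound independent of $P_0$. If $t_f<L+\ell$, then some $P_0\in\PP$ cannot be steered to $P^*$ at time $t_f$ by any input.
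\end{enumerate}
\end{theorem}

For example, let $\mu^*(x)=\beta/(L-x)$. Then $\ell=0$ if $\beta\ge1$, and $\ell=L$ if $0<\beta<1$. In the second case, the time $2L$ in Theorem \ref{main} cannot be improved by any choice of inputs.

To prove these theorems, we first reduce the system to a scalar equation and then derive two contraction estimates.

\subsection{Well-posedness of the Closed-Loop System}

We write $(k*y)(t)=\int_0^tk(t-s)y(s)\,ds$. Given an input $u$, set
\[
E(t)=e^{\int_0^tu(s)\,ds},\qquad y(t)=E(t)p_0(t),\qquad r(t)=\int_0^L\varphi_1(\xi)\frac{f(\xi+t)}{S(\xi)}\,d\xi.
\]
For the rate \eqref{act}, formula \eqref{char} becomes
\begin{equation}
E(t)p_1(x,t)=
\begin{cases}
\lambda S(x)\,y(t-x),&x<t,\\
\varphi_1(x-t)S(x)/S(x-t),&x>t.
\end{cases}\label{rep}
\end{equation}
This formula and Fubini's theorem give two properties.
\begin{enumerate}
\item[(H1)] $E(t)p_1(\cdot,t)$ is the image of $(\varphi_1,y)$ under a positive linear map that does not depend on $u$. For $t\ge L$, this map involves only the values of $y$ on $[t-L,t]$.
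\item[(H2)] For this map,
\[
ER=r+\lambda f*y,\qquad E(t)\int_0^Lp_1(x,t)\,dx=\int_t^\infty r\,ds+\lambda(S*y)(t).
\]
Here $f$ is a probability density on $(0,L)$ and $S(t)=\int_t^\infty f\,ds$. The function $r$ vanishes on $(L,\infty)$, and the map $\varphi_1\mapsto r$ is linear, positive and preserves the integral.
\end{enumerate}
The proofs of Theorems \ref{main} and \ref{small} use \eqref{rep} only through (H1) and (H2). Define
\[
D[y]=\lambda y-\lambda f*y-r,\qquad N[y]=y+\int_t^\infty r\,ds+\lambda S*y,\qquad g=r-\lambda\varphi_0S.
\]
Note that $g=0$ on $(L,\infty)$. If $y$ is locally absolutely continuous and $y(0)=\varphi_0$, then differentiation and integration by parts give
\begin{equation}
N[y](0)=1,\qquad N[y]'=y'+D[y],\qquad D[y]=\lambda S*y'-g.\label{ids}
\end{equation}

\begin{lemma}\label{red}
Let $u$ be an input, and let $y$ be locally absolutely continuous with $y(0)=\varphi_0$. Define $P$ by $p_0=y/E$ and (H1). Then $P$ is a solution if and only if $N[y]=E$. In that case $P(t)\in\PP$ for all $t$, and
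\begin{equation}
E\delta=D[y],\qquad y'=E\,(u-\delta).\label{yeq}
\end{equation}
\end{lemma}

\noindent{\it Proof.}
By (H2), $E\delta=D[y]$ and the mass of $EP$ is $N[y]$. Multiplying \eqref{sys1} by $E$ gives the equivalent equation $y'=-D[y]+uN[y]$. By \eqref{ids}, this is $N[y]'=uN[y]$, which holds if and only if $N[y]=E$. In that case $P$ has mass one and \eqref{yeq} follows. Moreover,
\[
y(t)=e^{-\lambda t}\varphi_0+\int_0^te^{-\lambda(t-s)}(\lambda f*y+r+uE)(s)\,ds.
\]
The kernel and the data of this linear Volterra equation are nonnegative, so successive approximation gives $y\ge0$. Then $P\ge0$ by (H1).\hfill$\Box$

\medskip
Since $P(t)\in\PP$, we always have $\delta\le\lambda$. Hence \eqref{fb} is the case $\eps=\lambda$ of \eqref{sat}. The next result covers both feedbacks. The extra term $c$ will be needed in Section \ref{sec:min}.

\begin{prop}\label{wp}
Let $P_0\in\PP$ and $\eps>0$, and let $c(t)\ge0$ be bounded and measurable. There is exactly one pair consisting of an input and a corresponding solution on $[0,\infty)$ such that $u=\min\{\eps,\delta^+\}+c/E$.
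\end{prop}

\noindent{\it Proof.}
By Lemma \ref{red}, any such pair gives a solution of
\begin{equation}
y'=F[y]:=-D[y]+\min\{\eps N[y]^+,D[y]^+\}+c,\qquad y(0)=\varphi_0.\label{closed}
\end{equation}
The function $F[0]$ is locally integrable. Since $f$ and $S$ are integrable, there is a constant $C$ such that
\[
|F[y](t)-F[\tilde y](t)|\le C\max_{[0,t]}|y-\tilde y|.
\]
Picard iteration therefore gives a unique locally absolutely continuous solution of \eqref{closed} on $[0,\infty)$. This proves uniqueness.

For existence, take this solution. By \eqref{ids}, $N[y]'=\min\{\eps N[y]^+,D[y]^+\}+c\ge0$, so $N[y]\ge1$. Then $u=N[y]'/N[y]$ is an input with $E=N[y]$, and Lemma \ref{red} provides the required pair.\hfill$\Box$

\subsection{Exponential Stability}

For an input $u$ and $t\ge L$, put
\[
\rho(t)=\frac1{E(t)}\Big(\max_{[t-L,t]}y-\min_{[t-L,t]}y\Big).
\]

\begin{lemma}\label{dist}
On $[L,\infty)$ we have $\|P-P^*\|_X\le\rho/p_0^*$ and $|\delta|\le\lambda\rho$.
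\end{lemma}

\noindent{\it Proof.}
Let $a$ and $b$ be the minimum and maximum of $y$ on $[t-L,t]$. The stationary solution $P^*$ has $u=0$ and $y\equiv p_0^*$. Comparing with it by (H1), we obtain
\[
aP^*\le p_0^*E(t)P(t)\le bP^*.
\]
Taking masses gives $a\le p_0^*E(t)\le b$. Hence $p_0^*E(t)|P(t)-P^*|\le(b-a)P^*$ pointwise, which proves the first bound. The second follows from
\begin{equation}
E(t)\delta(t)=D[y](t)=\lambda\int_0^Lf(x)\big(y(t)-y(t-x)\big)\,dx,\qquad t>L.\label{late}
\end{equation}
\hfill$\Box$

\begin{prop}\label{contr}
Suppose that $0\le u\le\delta^+$. Then $\rho(t)\le q^k\rho(t_0)$ whenever $t_0\ge L$, $k\in\{0,1,2,\dots\}$ and $t\ge t_0+kL$.
\end{prop}

\noindent{\it Proof.}
We can write $u-\delta=-\theta\delta$ with $\theta$ measurable and $0\le\theta\le1$. By \eqref{yeq} and \eqref{late}, $y$ solves the linear equation
\[
z'(t)=\lambda\theta(t)\Big(\int_0^Lf(x)z(t-x)\,dx-z(t)\Big),\qquad t>L.
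\]
Constants are also solutions. The equation preserves nonnegativity, by an integrating factor and successive approximation as in Lemma \ref{red}.

Let $a$ and $b$ be the minimum and maximum of $y$ on $[t_0-L,t_0]$. The solutions $z=y-a$ and $z=b-y$ stay nonnegative after $t_0$, and so satisfy $z'\ge-\lambda z$. Thus $y$ remains in $[a,b]$, and for $s\in[t_0,t_0+L]$,
\[
a+e^{-\lambda L}(y(t_0)-a)\le y(s)\le b-e^{-\lambda L}(b-y(t_0)).
\]
These two bounds differ by $q(b-a)$. Since $E$ is nondecreasing, $\rho$ is nonincreasing and $\rho(t_0+L)\le q\rho(t_0)$. Iteration proves the claim.\hfill$\Box$

\medskip
The second estimate is Doeblin's classical argument.

\begin{prop}\label{doeblin}
We have $\|T(t)|_{X_0}\|\le q^{\lfloor t/L\rfloor}$. If $\mu\ge0$ and $|\mu-\mu^*|\le\eps$, then
\begin{equation}
\|P(t)-T(t)P_0\|_X\le\kappa\eps,\qquad t\ge0.\label{near}
\end{equation}
\end{prop}

\noindent{\it Proof.}
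For $u=0$ and $P_0\in\PP$, we have $p_0'\ge-\lambda p_0+r$. Therefore
\[
p_0(L)\ge e^{-\lambda L}\Big(\varphi_0+\int_0^Lr\,ds\Big)=e^{-\lambda L}.
\]
It follows that any two elements of $T(L)\PP$ are at distance at most $2q$. Every element of $X_0$ of norm $2$ is a difference of two elements of $\PP$. Hence $\|T(L)|_{X_0}\|\le q$, which gives the first assertion. The source term in \eqref{duh} lies in $X_0$ and has norm at most $2\eps$. Its contribution is thus at most $2\eps L/(1-q)=\kappa\eps$.\hfill$\Box$

\section{Bilinear Controllability}

The feedback \eqref{fb} makes $y$ nondecreasing. Once the initial repairs are finished, $y$ can increase only when it lies below an average of its past values, and this is impossible for a nondecreasing function. So $y$ is constant after time $L$, and the transport carries this constant through the whole profile by time $2L$.

\medskip
\noindent{\it Proof of Theorem \ref{main}.}
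Existence, uniqueness and $0\le u\le\lambda$ follow from Proposition \ref{wp} with $\eps=\lambda$ and $c=0$. The solution stays in $\PP$ by Lemma \ref{red}. By \eqref{yeq} and \eqref{ids},
\begin{equation}
y'=E(\delta^+-\delta)=(-D[y])^+=(g-\lambda S*y')^+.\label{key}
\end{equation}
Thus $y'\ge0$. Inserting this into the right side of \eqref{key} gives
\begin{equation}
0\le y'\le g^+\le r.\label{mono}
\end{equation}
Since $r=0$ on $(L,\infty)$, the function $y$ is constant on $[L,\infty)$. Hence $\rho(t)=0$ for $t\ge2L$, and Lemma \ref{dist} gives $P(t)=P^*$.

(i) Lemma \ref{dist} also gives $\delta=0$, and hence $u=0$, on $(2L,\infty)$. By \eqref{mono}, $y\le\varphi_0+\int_0^Lr\,ds=1$. Therefore $E(2L)=y(2L)/p_0^*\le1/p_0^*$, which is the bound on $\int_0^\infty u\,dt$.

(ii) Put $\eta=\|P_0-P^*\|_X$. The function $g$ depends linearly on $P_0$. It vanishes for $P_0=P^*$, by \eqref{ids} and \eqref{yeq} applied to the stationary solution. Hence \eqref{mono}, (H2) and \eqref{ss} give
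\[
|y(t)-p_0^*|\le|\varphi_0-p_0^*|+\|g\|_{L^1}
\le(1+\lambda\|S\|_{L^1})|\varphi_0-p_0^*|+\|\varphi_1-p_1^*\|_{L^1}\le\frac{\eta}{p_0^*}.
\]
Applying (H1) and (H2) to the pair $(|\varphi_1-p_1^*|,|y-p_0^*|)$, we find
\[
\|EP-P^*\|_X\le\eta+(1+\lambda\|S\|_{L^1})\frac{\eta}{p_0^*}\le\frac{2\eta}{(p_0^*)^2}.
\]
Finally, $\|EP-P\|_X=E-1\le\|EP-P^*\|_X$, and the triangle inequality proves (ii).

(iii) For any input, \eqref{yeq} reads $p_0'+up_0=u-\delta$. The relation $u=\delta^+$ is equivalent to $\min\{u,u-\delta\}=0$. Where $p_0>0$, this is equivalent to $\min\{u,u+p_0'/p_0\}=0$, that is, to $u=(-p_0'/p_0)^+$. Where $p_0=0$, we have $\delta=-R\le0$, so $\delta^+=0$.

(iv) By restarting the system at time $t-2L$, we may assume that $t=2L$. Put $d=u-\delta^+$. In place of \eqref{key} we have
\[
y'=(g-\lambda S*y')^++Ed\ge-E|d|.
\]
Since $g=0$ on $(L,2L)$, it follows that $|y'|\le\lambda S*(E|d|)+E|d|$ on that interval. Integrating and using \eqref{ss}, we obtain
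\[
E(2L)\rho(2L)\le\int_L^{2L}|y'|\,ds\le\frac{E(2L)}{p_0^*}\int_0^{2L}|d|\,ds.
\]
Lemma \ref{dist} now gives (iv).\hfill$\Box$

\subsection{Inputs with an Arbitrarily Small Bound}

\noindent{\it Proof of Theorem \ref{small}.}
The function $t\mapsto\|T(t)P_0-P^*\|_X$ is continuous and nonincreasing. It tends to zero by Proposition \ref{doeblin}. Hence $\tau=\tau_\eps(P_0)$ is finite.

(i) If $P(t_f)=P^*$, then \eqref{near} gives $\|T(t_f)P_0-P^*\|_X\le\kappa\eps$. Thus $t_f\ge\tau$.

(ii) The feedback \eqref{sat} also satisfies \eqref{near}. Hence $\|P(s)-P^*\|_X\le2\kappa\eps$ for $s\ge\tau$. Since $P(s)-P^*$ has mass zero, this implies $|p_0(s)-p_0^*|\le\kappa\eps$. Let $t_1=\tau+L$. For $s\in[\tau,t_1]$,
\[
p_0(s)-\eps L\le p_0(s)\,e^{-\int_s^{t_1}u}=\frac{y(s)}{E(t_1)}\le p_0(s).
\]
Therefore
\[
\rho(t_1)\le(2\kappa+L)\eps\le5Le^{\lambda L}\eps.
\]
By Lemma \ref{dist}, Proposition \ref{contr} and the choice of $n$,
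\[
|\delta(t)|\le\lambda q^n\rho(t_1)\le\eps,\qquad t>t_1+nL.
\]
So \eqref{sat} coincides with \eqref{fb} from time $t_1+nL$ on. Theorem \ref{main}, applied from that time, gives $P(t)=P^*$ for $t\ge t_1+(n+2)L=\tau+(n+3)L$.

(iii) The limit defining $\omega$ exists by submultiplicativity, and $\omega>0$ by Proposition \ref{doeblin}. Suppose that $\omega=\infty$, and take $P_0=(1,0)$ and $u=0$. Then the Laplace transform $G$ of $p_0-p_0^*$ is entire. Lemma \ref{red} gives $p_0+\lambda S*p_0=1$. Hence
\[
\Delta(z)\big(zG(z)+p_0^*\big)=1,\qquad\text{where }\ \Delta(z)=1+\lambda\int_0^LS(x)e^{-zx}\,dx,
\]
first for $\operatorname{Re}z>0$ and then for all $z\in\mathbb C$. Thus $\Delta$ is an entire function of exponential type without zeros. By Hadamard's theorem, $\Delta(z)=e^{a+bz}$. Since $\Delta(z)\to1$ as $z\to+\infty$ along the real axis, $\Delta\equiv1$. This contradicts $\Delta(0)>1$, so $\omega<\infty$.

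Let $m(t)=\sup_{P_0\in\PP}\|T(t)P_0-P^*\|_X$. Splitting elements of $X_0$ as in Proposition \ref{doeblin} gives
\[
\|T(t)|_{X_0}\|\le m(t)\le2\|T(t)|_{X_0}\|.
\]
Hence $m(t)=e^{-(\omega+o(1))t}$. Since $\sup_{P_0}\tau_\eps(P_0)\le t$ if and only if $m(t)\le\kappa\eps$, the asymptotic formula follows.\hfill$\Box$

\subsection{Minimal Control Time}\label{sec:min}

\noindent{\it Proof of Theorem \ref{mintime}.}
(i) Here $r=0$, so $y\equiv1$ by \eqref{mono}. By \eqref{rep}, $P(t)$ is the state $(p_0^*,p_1^*\mathbf 1_{(0,t)})$ normalized to mass one. Its distance from $P^*$ is $2\int_t^Lp_1^*\,dx$. For any other rate, \eqref{char} gives $p_1(x,t)=0$ for $x>t$. The negative part of $P(t)-P^*$ then has norm at least $\int_t^Lp_1^*\,dx$. The positive part has the same norm as the negative part, because the difference has mass zero.

(ii) If $P(t_f)=P^*$, then \eqref{rep} gives $y(t_f-x)=p_0^*E(t_f)$ for $0<x<\min\{t_f,L\}$. So $y'=0$ on $((t_f-L)^+,t_f)$, and $u=\delta$ there by \eqref{yeq}. Since $u\ge0$, this means $u=\delta^+$.

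(iii) Write $t_f=L+\tau$, and suppose first that $\tau>\ell$. If $\tau\ge L$, Theorem \ref{main} applies. Let $\ell<\tau<L$. For $t>\tau$, only $\xi<L-\tau$ contributes to the integral defining $r(t)$. Hence
\[
g(t)\le r(t)\le K:=\frac{\|f\|_{L^\infty(\tau,\infty)}}{S(L-\tau)},\qquad t>\tau.
\]
Apply Proposition \ref{wp} with $\eps=\lambda$ and $c=c_0\mathbf 1_{(0,\tau)}$, where $c_0$ is defined by $\lambda c_0\int_{L-\tau}^LS\,dx=K$. Then $0\le u\le\lambda+c_0$, and this bound is independent of $P_0$. As in \eqref{key},
\[
y'=(g-\lambda S*y')^++c\ge c.
\]
For $\tau<t<L$, the monotonicity of $S$ gives
\[
\lambda(S*y')(t)\ge\lambda c_0\int_0^\tau S(L-s)\,ds=K\ge g(t).
\]
For $t>L$ we have $g(t)=0$. Thus $y'=0$ on $(\tau,\infty)$, and $P(t_f)=P^*$ by Lemma \ref{dist}.

Conversely, suppose that every $P_0\in\PP$ can be steered to $P^*$ at time $t_f$. We must show that $\tau\ge\ell$. By (i), $\tau\ge0$, and we may assume that $\tau<L$. By the proof of (ii), $y$ is constant and $D[y]=Eu\ge0$ on $(\tau,t_f)$. Hence $r\le\lambda y(\tau)$ on $(\tau,L)$.

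So $r\in L^\infty(\tau,L)$ for every $P_0\in\PP$, and by linearity for every $\varphi_1\in L^1(0,L)$. The map $\varphi_1\mapsto r$ is bounded on $L^1(0,L)$. By the closed graph theorem it is also bounded from $L^1(0,L)$ to $L^\infty(\tau,L)$, say with norm $C$. The function $\varphi_1=h^{-1}S\mathbf 1_{(0,h)}$ has norm at most one, and it gives
\[
\frac1h\int_t^{t+h}f\,ds\le C,\qquad \tau<t<L.
\]
Letting $h\to0$, we obtain $f\le C$ almost everywhere on $(\tau,L)$. Therefore $\tau\ge\ell$.\hfill$\Box$

\subsection{Several Failure Modes and Degraded States}\label{sec:multi}

Consider modes $j=1,\dots,M$ with maximal repair times $L_j<\infty$. Each rate $\mu_j^*\ge0$ is locally integrable on $[0,L_j)$ and has infinite integral over that interval. The good mode passes to mode $j$ at a constant rate $\lambda_j\ge0$, where $\lambda=\sum_j\lambda_j>0$. Mode $j$ degrades to mode $k>j$ at a constant rate $\gamma_{jk}\ge0$, and we set $\gamma_j=\sum_{k>j}\gamma_{jk}$. With one common input, the system is
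\begin{equation}
\begin{aligned}
p_0'&=-\lambda p_0+\sum_j\int_0^{L_j}(\mu_j^*+u)p_j\,dx,\\
(\partial_t+\partial_x)p_j&=-(\mu_j^*+u+\gamma_j)p_j,\\
p_k(0,t)&=\lambda_kp_0(t)+\sum_{j<k}\gamma_{jk}\int_0^{L_j}p_j(x,t)\,dx.
\end{aligned}\label{net}
\end{equation}
Taking all $\gamma_{jk}=0$ gives Chung's model \cite{Chung} with finite repair times. Taking $M=2$ and $\gamma_{12}=\lambda_2$ gives the model studied in \cite{AH2}.

Now let $L$ be the largest sum $L_{j_1}+\dots+L_{j_i}$ over chains $j_1<\dots<j_i$, $i\ge1$, whose consecutive degradation rates are positive. It bounds the length of a stay outside the good mode. The state space is $X=\mathbb R\times\prod_jL^1(0,L_j)$, with the sum of the norms, and the initial state is $(\varphi_0,\dots,\varphi_M)$. We put $R=\sum_j\int_0^{L_j}\mu_j^*p_j\,dx$ and $\delta=\lambda p_0-R$.

\begin{theorem}\label{multi}
For $u=0$, system \eqref{net} has a unique steady state $P^*\in\PP$. Theorems \ref{main} and \ref{small} hold for \eqref{net} with the present $\lambda$, $L$ and $\delta$. In Theorem \ref{small}(i), the competitors are all rates $\mu_j(x,t)\ge0$ with $|\mu_j-\mu_j^*|\le\eps$ for every $j$.
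\end{theorem}

\noindent{\it Proof.}
We verify (H1) and (H2), with $(p_1,\dots,p_M)$ and $(\varphi_1,\dots,\varphi_M)$ in place of $p_1$ and $\varphi_1$. The functions $w_j=Ep_j$ satisfy the last two equations of \eqref{net} with $u$ replaced by $0$ and $p_0$ replaced by $y$. Put $b_j(t)=w_j(0,t)$ and $S_j(x)=\exp(-\int_0^x(\mu_j^*+\gamma_j)\,ds)$. Extend $S_j$ and $\mu_j^*S_j$ by zero beyond $L_j$. Then $w_j$ is given by the right side of \eqref{rep}, with $S_j,b_j,\varphi_j$ in place of $S,\lambda y,\varphi_1$. Consequently,
\begin{gather*}
m_j:=\int_0^{L_j}w_j\,dx=\sigma_j+S_j*b_j,\qquad
\int_0^{L_j}\mu_j^*w_j\,dx=r_j+(\mu_j^*S_j)*b_j,\\
b_k=\lambda_ky+\sum_{j<k}\gamma_{jk}m_j.
\end{gather*}
Here $\sigma_j$ and $r_j$ are integrable, vanish beyond $L_j$, and depend linearly and positively on $\varphi_j$.

For any continuous $y$, these equations determine $b_1,\dots,b_M$ in turn. Each passage through a mode $j$ is a convolution with a nonnegative integrable kernel supported in $[0,L_j]$. Supports add along chains. This proves (H1). It also gives $ER=r+\lambda f*y$, where $f\ge0$ and $r$ are integrable and supported in $[0,L]$, and $r$ depends linearly and positively on the initial densities.

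Next, $m_j'=b_j-\gamma_jm_j-\int_0^{L_j}\mu_j^*w_j\,dx$. The degradation terms cancel on summing, so
\begin{equation}
\Big(\sum_jm_j\Big)'=\lambda y-r-\lambda f*y.\label{bal}
\end{equation}
For $y=0$, all $m_j$ vanish after time $L$. Hence $\int_0^Lr\,ds=\sum_j\int_0^{L_j}\varphi_j\,dx$. For $y=1$, all $w_j$ are independent of $t$ after time $L$. Hence $\int_0^Lf\,ds=1$. Define $S(t)=\int_t^\infty f\,ds$. Integrating \eqref{bal} then gives the remaining identity in (H2).

For a constant $y$, the triangular system has exactly one stationary solution. It also satisfies the first equation of \eqref{net} with $u=0$, because $\int_0^Lf\,ds=1$. Normalizing it gives the unique steady state $P^*$, with $1/p_0^*=1+\lambda\|S\|_{L^1}$ as in \eqref{ss}.

Lemma \ref{red} now applies. For $u=0$ it reduces the system to the linear Volterra equation $N[y]=1$. Together with the formulas for $w_j$, this yields a positive, mass-preserving $C_0$-semigroup. Bounded changes of the repair rates are bounded perturbations of its generator, so \eqref{duh} holds with a sum over the modes. Its source term again has mass zero and norm at most $2\eps$ when $|\mu_j-\mu_j^*|\le\eps$. These are all the properties of the model used in the proofs of Theorems \ref{main} and \ref{small}.\hfill$\Box$

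\section{Conclusion}

For the reparable systems considered here, with constant failure rates and finite repair times, one bounded nonnegative input steers every initial distribution exactly to the steady state. The feedback can be expressed through the availability alone. Under any saturation level it is time optimal up to a fixed delay. Finiteness of the repair time is essential: by \eqref{char}, a new device can never reach a failure density with unbounded support. The proofs also use that the added rate is the same at all elapsed repair times. We have not treated rates of the form $\mu^*(x)+u(t)b(x)$ with a nonconstant profile $b$.

\begin{thebibliography}{99}

\bibitem{AH1} D.~O. Adu and W.~Hu, Bilinear controllability of a simple reparable system, arXiv:2407.05009, 2024.

\bibitem{AH2} D.~O. Adu and W.~Hu, Well-posedness and bilinear controllability of a repairable system with degraded state, arXiv:2407.05014, 2024.

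\bibitem{BH} R.~Bao and Z.~Hou, Accelerating quantum relaxation via temporary reset: A Mpemba-inspired approach, \emph{Phys. Rev. Lett.} 135 (2025), 150403.

\bibitem{BGM} D.~M. Busiello, D.~Gupta and A.~Maritan, Inducing and optimizing Markovian Mpemba effect with stochastic reset, \emph{New J. Phys.} 23 (2021), 103012.

\bibitem{Chung} W.~K. Chung, A reparable multistate device with arbitrarily distributed repair times, \emph{Microelectron. Reliab.} 21 (1981), 255--256.

\bibitem{EKKB} K.~Elamvazhuthi, H.~Kuiper, M.~Kawski and S.~Berman, Bilinear controllability of a class of advection-diffusion-reaction systems, arXiv:1711.01696, 2017.

\bibitem{Hu16} W.~Hu, Differentiability and compactness of the $C_0$-semigroup generated by the reparable system with finite repair time, \emph{J. Math. Anal. Appl.} 433 (2016), 1614--1625.

\bibitem{HK} W.~Hu and S.~Z. Khong, Optimal control design for a reparable multi-state system, \emph{Proc. American Control Conference}, 2017, 3183--3188.

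\bibitem{HXYZ} W.~Hu, H.~Xu, J.~Yu and G.~Zhu, Exponential stability of a reparable multi-state device, \emph{J. Syst. Sci. Complex.} 20 (2007), 437--443.

\bibitem{KK} I.~Karafyllis and M.~Krstic, Stability of integral delay equations and stabilization of age-structured models, \emph{ESAIM Control Optim. Calc. Var.} 23 (2017), 1667--1714.

\bibitem{SKK} K.~Schmidt, I.~Karafyllis and M.~Krstic, Yield trajectory tracking for hyperbolic age-structured population systems, arXiv:1701.05793, 2017.

\bibitem{SLP} P.~Solanki, I.~Lesanovsky and G.~Perfetto, Universal relaxation speedup in nonequilibrium quantum many-body systems through transient resetting, arXiv:2512.10005, 2025.

\bibitem{XYZ} H.~Xu, J.~Yu and G.~Zhu, Asymptotic property of a reparable multi-state device, \emph{Quart. Appl. Math.} 63 (2005), 779--789.

\bibitem{Zhang} C.~Zhang, Finite-time internal stabilization of a linear 1-D transport equation, \emph{Systems Control Lett.} 133 (2019), 104529.

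\end{thebibliography}

\end{document}
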